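\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[left=24mm,right=24mm,top=35mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{dsfont,physics,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\mch}{\mathcal H}
\newcommand{\mck}{\mathcal K}
\newcommand{\mcm}{\mathcal M}
\newcommand{\mcn}{\mathcal N}
\newcommand{\mcc}{\mathcal C}
\newcommand{\mbc}{\mathbb C}
\newcommand{\id}{\mathds 1}
\newcommand{\ad}{^{\dagger}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bo}{\mathbf 0}
\newcommand{\bi}{\mathbf 1}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Mode-independent distillation of fermionic non-Gaussianity]{Fermionic non-Gaussianity can be distilled with\\ mode-independent yield and noise threshold}
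\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A pure fermionic state that is far from Gaussian can be recognised from a number of copies that does not grow with the number of modes. We show that it can be put to use at the same cost, and we bound the noise it tolerates. Let $\ket\psi$ be a pure state of definite parity with Gaussian fidelity $F$. We prove that every state $\rho$ of the same parity with $\bra\psi\rho\ket\psi>\max\{F,\cos^2(\pi/8)\}$ can be distilled into magic states by Gaussian operations, and so makes matchgates universal. The number of copies consumed depends on the margin in this inequality, but not on the number of modes. For $F\geq\cos^2(\pi/8)\approx0.854$ the threshold is exact, because a Gaussian state attains fidelity $F$. Without noise, the optimal probability of turning one copy of $\ket\psi$ into a perfect magic state lies between $(1-F)/60$ and $2(1-F)$, and it is asymptotic to the upper bound as $F\to1$, uniformly in the number of modes. Both results come from a general technique. As a second example, we prove the same bounds for distilling an EPR pair from a state of arbitrarily many parties, with $1-F$ the geometric measure of entanglement.
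\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Fermionic Gaussian operations, or matchgate circuits, can be simulated efficiently on a classical computer~\cite{TD,JM}. They become universal when supplied with copies of the four-mode magic state $(\ket{0000}+\ket{1111})/\sqrt2$~\cite{Bravyi,HJKSY}. This is a principal reason for wanting to know whether a given state is Gaussian, and that question has recently been settled: $\Theta(\eps^{-2})$ copies suffice to decide whether a pure state is Gaussian or $\eps$-far from Gaussian, however many modes it has~\cite{WL,Iyer,Rad,Briet}. Failing such a test does not by itself make a state useful, however. Its non-Gaussianity could be spread so thinly over the modes that Gaussian operations cannot collect it, or could be ruined by an amount of noise that vanishes as the system grows.

Concretely, fix a pure $n$-mode state $\ket\psi$ of definite parity, and let $F$ be its largest fidelity with a Gaussian state. How many copies of $\ket\psi$ does a magic state cost, and how well must those copies be prepared? Hebenstreit, Jozsa, Kraus, Strelchuk and Yoganathan~\cite{HJKSY} proved that every such state with $F<1$ is a magic state. They remove one mode at a time by postselection, and obtain no bound on the success probability in terms of $F$. Monotones give restrictions in the other direction~\cite{LeoneBittel,TST}. For noisy states, mixtures of Gaussian states are classically simulable~\cite{dMCT}, and the four-mode case is now well understood. Bravyi~\cite{Bravyi} distilled the magic state from infidelities up to $0.384$, and Oszmaniec, Gutt and Ku\'s~\cite{OGK} characterised the four-mode Gaussian mixtures. Very recently, Luo and Bakalov~\cite{LB} showed that every other four-mode state of definite parity is distillable.

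In this work we answer both questions for any number of modes. Write
\[
F_0=\cos^2(\pi/8).
\]
We show that any state $\rho$ in the parity sector of $\ket\psi$ is distillable once $\bra\psi\rho\ket\psi>\max\{F,F_0\}$. Thus, when $F\geq F_0$, \emph{any} preparation of $\ket\psi$ in that sector which beats the best Gaussian approximation is a resource for universal quantum computation. We also show that a single noiseless copy yields a perfect magic state with probability $\Theta(1-F)$. Making a magic state from an $\eps$-far state therefore takes $\Theta(\eps^{-2})$ copies, just as testing does. One consequence is a certificate of universality for an unknown mixed state, which uses only its purity and its probability of passing the Bell sampling test.

Our argument starts from two ideas in the analysis of that test by West and Larocca~\cite{WL}. The first is to expand a state about its nearest Gaussian state, where the leading excitations vanish. The second is to reach a convenient fidelity by continuously reweighting the two occupation sectors of a mode. In Ref.~\cite{WL} this path is a device of the proof, whereas here it is carried out by measurements. The main new step is a scan which finds the first two excitations of the state without revealing whether there were any, together with a counting inequality which controls the effect of noise on the scan. The remaining modes are then measured in bases that do not distinguish two given vectors, an idea familiar from local measurement problems~\cite{Walgate,VPC,GHO}. Little of this is specific to fermions, so we first give a general version, and then treat fermionic magic and multipartite entanglement in turn.

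\section{The general case}\label{sec:gen}

Let $\mcm$ be a compact family of \emph{free} unit vectors in a finite-dimensional space $\mch$, and put $F(\psi)=\max_{g\in\mcm}\lvert\braket{g}{\psi}\rvert^2$. We are given a class of \emph{free protocols}. These are instruments with finitely many outcomes and one Kraus operator per outcome, and the class is closed under adaptive composition and classical randomness. Some outcomes may be declared successes, and these leave a state in a fixed output space $\mck$. That space contains orthonormal vectors $\ket\bo,\ket\bi$, and our target is
\[
\ket\Phi=(\ket\bo+\ket\bi)/\sqrt2 .
\]

We use two figures of merit. The \emph{yield} $Y(\psi)$ is the supremum, over free protocols, of the probability of turning one copy of $\ket\psi$ into exactly $\ket\Phi$. The \emph{score} on a state $\rho$ of a protocol with successful Kraus operators $A_\omega$ is
\begin{equation}\label{eq:score}
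\sum_\omega\tr\big[WA_\omega\rho A_\omega\ad\big],\qquad W=2\ketbra{\Phi}-\id .
\end{equation}
This equals $p_{\rm succ}(2s-1)$, where $p_{\rm succ}$ is the success probability and $s$ is the fidelity of the conditional output with $\ket\Phi$. Note that $\norm W=1$, and that $W$ exchanges $\ket\bo$ and $\ket\bi$.

Given a projector $N$ and $w_0,w_1\in[0,1]$, the \emph{filter} with parameters $(w_0,w_1)$ has Kraus operators
\[
\sqrt{w_0}\,(\id-N)+\sqrt{w_1}\,N\qquad\text{and}\qquad\sqrt{1-w_0}\,(\id-N)+\sqrt{1-w_1}\,N ,
\]
the first of which we call \emph{passing}. We say that $N$ is \emph{filterable} if all of these filters are free.

Given commuting projectors $N_1,\dots,N_n$ and $K\subseteq[n]$, let $\Pi_K$ project onto the joint eigenspace on which $N_l=1$ exactly for $l\in K$. We think of $K$ as the set of excited sites. For $i<j$ and $x,y\in\{0,1\}$, let $E^{xy}_{ij}$ project onto the subspace where $N_i=x$, $N_j=y$, and $N_l=0$ for all other $l<j$. In particular $E^{11}_{ij}$ says that the first two excitations are at $i$ and $j$, so these projectors are mutually orthogonal and sum to $\sum_{|K|\geq2}\Pi_K$.

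\begin{defn}\label{def:loc}
The family $\mcm$ has the \emph{localisation property} if the following hold.
\begin{enumerate}[(L1),leftmargin=*]
\item There is a finite set of commuting filterable projectors, all of whose joint unit eigenvectors are free.
\item Each $\ket g\in\mcm$ comes with commuting filterable projectors $N_1,\dots,N_n$ for which $\Pi_\varnothing=\ketbra g$, and with a subspace $\mcn_g\subseteq\bigoplus_{|K|\geq2}\operatorname{ran}\Pi_K$ that is invariant under each $N_l$. Whenever $\ket g$ is a nearest free state to $\ket\psi$, we have $\ket\psi\in\mbc\ket g\oplus\mcn_g$.
\item For each such $\ket g$, each $i<j$ and each unit vector $\ket v\in E^{11}_{ij}\mcn_g$, there is a free protocol whose successful Kraus operators satisfy $B_\omega\ket g=\sqrt{q_\omega}\ket\bo$ and $B_\omega\ket v=\sqrt{q_\omega}\ket\bi$, with $\sum_\omega q_\omega=1$.
\item The output space has a cone $\mcc$ of free vectors, which contains $\mbc\ket\bo$, is preserved by free unitaries, and contains the image of $\mcm$ under every successful Kraus operator. Unit vectors of $\mcc$ have fidelity at most $1/2$ with $\ket\Phi$. Every unit vector of $\mck$ is taken by a free unitary to $\cos\theta\ket\bo+\sin\theta\ket\bi$, up to a phase, for some $\theta\in[0,\pi/4]$. Some filterable projector annihilates $\ket\bo$ and fixes $\ket\bi$.
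\end{enumerate}
\end{defn}

We assume this property for the rest of the section. Our first lemma says that the path of Ref.~\cite{WL} can be followed by a free protocol.

\begin{lem}\label{lem:path}
Suppose $F(\psi)\leq F_*<1$. There is a free protocol on $\mch$ which, with certainty, turns $\ket\psi$ into a pure state (depending on the outcome) whose free fidelity is exactly $F_*$.
\end{lem}
\begin{proof}
Go through the projectors of (L1) in order, and stop as soon as the free fidelity equals $F_*$. Suppose that the current state $\ket\phi$ has $F(\phi)<F_*$, and let $N$ be the next projector. If $\ket\phi$ is an eigenvector of $N$, do nothing. Otherwise $\ket\phi=\ket{\phi_{t_0}}$ for some $0<t_0<1$, where
\[
\ket{\phi_t}=\sqrt{1-t}\ket{\xi_0}+\sqrt t\ket{\xi_1},\qquad N\ket{\xi_x}=x\ket{\xi_x},\qquad\norm{\xi_x}=1 .
\]
The function $t\mapsto F(\phi_t)$ is continuous. Let $[t_-,t_+]$ be the closure of the component of $\{t\in[0,1]:F(\phi_t)<F_*\}$ containing $t_0$, and write $t_0=pt_++(1-p)t_-$. The numbers
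\[
w_0=\frac{p(1-t_+)}{1-t_0},\qquad w_1=\frac{pt_+}{t_0}
\]
lie in $[0,1]$, and the corresponding filter outputs $\ket{\phi_{t_+}}$ or $\ket{\phi_{t_-}}$. Each of these either has free fidelity $F_*$, or has smaller free fidelity and is an eigenvector of $N$. Since the projectors commute, later filters preserve the property of being an eigenvector. A branch that never stopped would therefore end in a joint eigenvector with free fidelity below one, contradicting (L1).
\end{proof}

We may therefore work near a free state, where $\ket\psi=\sqrt F\ket g+\sqrt{1-F}\ket v$ with $\ket v\in\mcn_g$. To use (L3) we need to know where the first two excitations are. Measuring their positions would destroy the coherence between $\ket v$ and $\ket g$, and guessing them would cost a factor that depends on $n$. Instead we use a detector which always fires on an excitation, but also raises false alarms. We tune the false alarms so that the positions reported on $\ket g$ have the same distribution as the true positions reported on $\ket v$.

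\begin{lem}\label{lem:scan}
Let $(\nu_{ij})_{i<j}$ be a probability distribution and let $0<\alpha<1$. Put $\nu_i=\sum_j\nu_{ij}$, $a_i=\alpha\nu_i$ and, when $\nu_i>0$, $b_{ij}=\alpha\nu_{ij}/\nu_i$. There is a free protocol which has, for each pair with $\nu_{ij}>0$, an outcome with Kraus operator
\begin{equation}\label{eq:scan}
L_{ij}=\sqrt{d_{ij}}\Big(\sqrt{a_ib_{ij}}\,E^{00}_{ij}+\sqrt{a_i}\,E^{01}_{ij}+\sqrt{b_{ij}}\,E^{10}_{ij}+E^{11}_{ij}\Big),
\end{equation}
where $d_{ij}\geq(1-\alpha)^2$ and $D:=\sum_{i<j}\nu_{ij}d_{ij}\geq(1-\alpha/2)^2$.
\end{lem}
\begin{proof}
For $l=1,2,\dots$, filter $N_l$ with parameters $(a_l,1)$ until some site $i$ passes. If none does, or if $\nu_i=0$, give up. Otherwise continue for $l=i+1,i+2,\dots$ with parameters $(b_{il},1)$ until some site $j$ passes, again giving up if none does. A site that fails is projected onto $N_l=0$, so we obtain Eq.~\eqref{eq:scan} with
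\[
d_{ij}=\prod_{l<i}(1-a_l)\prod_{i<l<j}(1-b_{il})\geq(1-\alpha)^2 .
\]
For any probability distribution $(\pi_l)$ we have
\[
\sum_l\pi_l\prod_{m<l}(1-\alpha\pi_m)\geq1-\alpha\sum_{m<l}\pi_m\pi_l\geq1-\alpha/2 .
\]
Applying this to the sum over $j$, and then to the sum over $i$, gives the bound on $D$.
\end{proof}

Noise can contribute to many outcomes $(i,j)$ of this scan at once. The next lemma shows that the combinations which matter nevertheless have a bounded sum.

\begin{lem}\label{lem:count}
For a state $\rho$, put $p=\bra g\rho\ket g$. Let $P^{xy}_{ij}=\tr[\rho E^{xy}_{ij}]$ for $xy\neq00$, and let $P^{00}_{ij}=\tr[\rho E^{00}_{ij}]-p$. Then
\[
\sum_{i<j}\big(P^{10}_{ij}P^{01}_{ij}+P^{11}_{ij}P^{00}_{ij}\big)\leq\frac{(1-p)^2}2 .
\]
\end{lem}
\begin{proof}
Let $m(K)=\tr[\rho\Pi_K]$, and expand the left-hand side as a sum of terms $m(K)m(K')$ with $K$ and $K'$ both nonempty. Suppose that $(K,K')$ occurs in $P^{10}_{ij}P^{01}_{ij}$ or in $P^{11}_{ij}P^{00}_{ij}$. Then $i$ and $j$ are the two smallest elements of $K\cup K'$, and which of the two products it occurs in is decided by whether $j\in K$. Each ordered pair therefore occurs at most once. Moreover $i\in K\setminus K'$, so $\min K<\min K'$. By symmetry, such pairs carry at most half of the total weight $(1-p)^2$.
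\end{proof}

We can now show that a state has a positive score whenever its coherence between $\ket g$ and $\mcn_g$ exceeds its total probability of being excited.

\begin{lem}\label{lem:coherence}
Let $\ket g\in\mcm$, let $\ket v\in\mcn_g$ be a unit vector, and suppose that
\[
\gamma:=\mathfrak{Re}\bra g\rho\ket v-\big(1-\bra g\rho\ket g\big)>0 .
\]
Then some free protocol has score at least $\gamma^2/64$ on $\rho$.
\end{lem}
\begin{proof}
Write $\ket v=\sum_{i<j}c_{ij}\ket{v_{ij}}$, where the sum is over pairs with $c_{ij}:=\lVert E^{11}_{ij}v\rVert>0$ and $\ket{v_{ij}}\in E^{11}_{ij}\mcn_g$ is a unit vector. Run the scan with $\nu_{ij}=c_{ij}^2$ and $\alpha=1/2$. On outcome $(i,j)$, continue with probability $1/(4d_{ij})\leq1$, which replaces $d_{ij}$ by $1/4$ in Eq.~\eqref{eq:scan}. Let $\sigma_{ij}$ be the resulting unnormalised state.

Fix the pair, and let $s_{xy}$ be the weight of $\sigma_{ij}$ on $E^{xy}_{ij}$, with the weight on $\ket g$ subtracted when $xy=00$. With $\kappa=\sqrt{a_ib_{ij}}/4=c_{ij}/8$, Eq.~\eqref{eq:scan} gives
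\begin{equation}\label{eq:covariant}
\bra g\sigma_{ij}\ket{v_{ij}}=\kappa\bra g\rho\ket{v_{ij}},\qquad s_{10}s_{01}=\kappa^2P^{10}_{ij}P^{01}_{ij},\qquad s_{11}s_{00}=\kappa^2P^{11}_{ij}P^{00}_{ij}.
\end{equation}

Next we rebalance the four sectors. Let $\tau=\gamma/8$ and $\lambda,\mu\in[\tau,1/\tau]$. The array
\[
(w_{00},w_{10},w_{01},w_{11})=(\tau\mu,\ \tau\lambda,\ \tau/\lambda,\ \tau/\mu)
\]
has rank one and entries in $(0,1]$, so it factorises as $w_{xy}=w'_xw''_y$ with all factors in $(0,1]$. Passing one filter on $N_i$ and one on $N_j$ therefore multiplies each $E^{xy}_{ij}$ by $\sqrt{w_{xy}}$. We keep only this outcome.

Finally we apply (L3) to $\ket g$ and $\ket{v_{ij}}$. Put $\mathcal W=\sum_\omega B_\omega\ad WB_\omega$. The operator $\sum_\omega B_\omega\ad B_\omega\leq\id$ has expectation one in $\ket g$ and in $\ket{v_{ij}}$, so it fixes both. Hence
\[
\mathcal W\ket g=\sum_\omega\sqrt{q_\omega}\,B_\omega\ad\ket\bi=\sum_\omega B_\omega\ad B_\omega\ket{v_{ij}}=\ket{v_{ij}},
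\]
and likewise $\mathcal W\ket{v_{ij}}=\ket g$. On the orthogonal complement of these two vectors $\mathcal W\geq-\id$, and so
\[
\mathcal W\geq\ketbra{g}{v_{ij}}+\ketbra{v_{ij}}{g}-\big(\id-\ketbra g\big).
\]
The contribution of $(i,j)$ to the score is therefore at least
\[
\tau\Big[2\,\mathfrak{Re}\bra g\sigma_{ij}\ket{v_{ij}}-(\lambda s_{10}+s_{01}/\lambda)-(\mu s_{00}+s_{11}/\mu)\Big].
\]
For $s,s'\geq0$, choosing the point of $[\tau,1/\tau]$ nearest to $\sqrt{s'/s}$ shows that $\min_\lambda(\lambda s+s'/\lambda)\leq2\sqrt{ss'}+\tau(s+s')$. Choose $\lambda$ and $\mu$ in this way. By Eq.~\eqref{eq:covariant}, the contribution is at least
\[
\tau\Big[\frac{c_{ij}}4\Big(\mathfrak{Re}\bra g\rho\ket{v_{ij}}-\sqrt{P^{10}_{ij}P^{01}_{ij}}-\sqrt{P^{11}_{ij}P^{00}_{ij}}\Big)-\tau\tr\sigma_{ij}\Big].
\]
Since $\sum c_{ij}^2=1$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:count} give
\[
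\sum_{i<j}c_{ij}\Big(\sqrt{P^{10}_{ij}P^{01}_{ij}}+\sqrt{P^{11}_{ij}P^{00}_{ij}}\Big)\leq\Big(2\sum_{i<j}\big(P^{10}_{ij}P^{01}_{ij}+P^{11}_{ij}P^{00}_{ij}\big)\Big)^{1/2}\leq1-\bra g\rho\ket g .
\]
As $\sum\tr\sigma_{ij}\leq1$, the total score is at least $\tau(\gamma/4-\tau)=\gamma^2/64$.
\end{proof}

These lemmas combine to give our general result.

\begin{thm}\label{thm:general}
Suppose that $\mcm$ has the localisation property. Let $\ket\psi\in\mch$ be a unit vector, and put $F=F(\psi)$ and $\delta=1-F$.
\begin{enumerate}[(a),leftmargin=*]
\item For each $\Delta>0$ there is a free protocol, depending only on $\ket\psi$ and $\Delta$, whose score is at least $\Delta^2/33$ on every state $\rho$ on $\mch$ with
\begin{equation}\label{eq:margin}
\bra\psi\rho\ket\psi\geq\max\{F,F_0\}+\Delta .
\end{equation}
\item The yield satisfies
\begin{equation}\label{eq:yield}
\max\Big\{\frac\delta{60},\ 2\delta\big(1-3\delta^{1/4}\big)\Big\}\leq Y(\psi)\leq2\delta .
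\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
(a) We first let the protocol depend on $\rho$, and obtain a score of $\Delta^2/32$. Suppose that $F\geq F_0$. By (L2), up to a phase $\ket\psi=\cos\theta\ket g+\sin\theta\ket v$ with $\ket v\in\mcn_g$ and $0<\theta\leq\pi/8$. Put $p=\bra g\rho\ket g$. Since $\bra v\rho\ket v\leq1-p$ and $\cos2\theta\geq\sin2\theta$,
\[
\Delta\leq\bra\psi\rho\ket\psi-\cos^2\theta\leq\sin2\theta\;\mathfrak{Re}\bra g\rho\ket v-\cos2\theta\,(1-p)\leq\gamma\sin2\theta ,
\]
with $\gamma$ as in Lemma~\ref{lem:coherence}. Thus $\gamma\geq\sqrt2\,\Delta$, and that lemma gives a score of at least $\Delta^2/32$.

If $F<F_0$, first apply Lemma~\ref{lem:path} with $F_*=F_0$. Write its Kraus operators as $A_\omega$, with $A_\omega\ket\psi=\sqrt{p_\omega}\ket{\psi_\omega}$ and $A_\omega\rho A_\omega\ad=r_\omega\rho_\omega$ for normalised $\ket{\psi_\omega}$ and $\rho_\omega$. Completeness gives $\ket\psi=\sum_\omega\sqrt{p_\omega}A_\omega\ad\ket{\psi_\omega}$. By the triangle and Cauchy--Schwarz inequalities,
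\[
\bra\psi\rho\ket\psi\leq\Big(\sum_\omega\sqrt{p_\omega}\,\big\lVert\rho^{1/2}A_\omega\ad\psi_\omega\big\rVert\Big)^2\leq\sum_\omega r_\omega\bra{\psi_\omega}\rho_\omega\ket{\psi_\omega}.
\]
The margins $\Delta_\omega=\max\{0,\bra{\psi_\omega}\rho_\omega\ket{\psi_\omega}-F_0\}$ therefore satisfy $\sum_\omega r_\omega\Delta_\omega\geq\Delta$. We apply the previous case when $\Delta_\omega>0$, and give up otherwise. The score is at least $\sum_\omega r_\omega\Delta_\omega^2/32\geq\Delta^2/32$.

It remains to remove the dependence on $\rho$. The operators $\sum_\omega A_\omega\ad WA_\omega$ that represent the scores of free protocols form a bounded set, which is convex because classical randomness is free. The states satisfying Eq.~\eqref{eq:margin} form a compact convex set. By the minimax theorem, one operator in the closure of the first set has expectation at least $\Delta^2/32$ on all of the second. A nearby protocol scores at least $\Delta^2/33$ on all of it.

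\medskip
(b) We begin in the output space. By (L4), a vector $\ket\phi\in\mck$ can be rotated to $\norm\phi(\cos\theta\ket\bo+\sin\theta\ket\bi)$, and then $\operatorname{dist}(\phi,\mcc)\leq\norm\phi\sin\theta$. The filter $(\tan^2\theta,1)$ is the Procrustean method of Ref.~\cite{BBPS}, and it produces $\ket\Phi$ with weight
\begin{equation}\label{eq:procrustes}
2\norm\phi^2\sin^2\theta\geq2\operatorname{dist}(\phi,\mcc)^2 .
\end{equation}

Suppose that $0<\delta\leq1/17$, and write $\ket\psi=\sqrt F\ket g+\sqrt\delta\ket v$. Decompose $\ket v=\sum c_{ij}\ket{v_{ij}}$ as before, and run the scan with $\nu_{ij}=c_{ij}^2$ and $\alpha=\sqrt{\delta/F}\leq1/4$. This choice of $\alpha$ balances the false alarms against the true ones:
\[
L_{ij}\ket\psi=\sqrt{\delta d_{ij}\nu_{ij}}\,\big(\ket g+\ket{v_{ij}}\big)+\ket{e_{ij}},\qquad\ket{e_{ij}}=\sqrt\delta\,L_{ij}\big(\id-E^{11}_{ij}\big)\ket v .
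\]
We have $\delta\norm{L_{ij}v}^2=\delta d_{ij}\nu_{ij}+\norm{e_{ij}}^2$ and $\sum\norm{L_{ij}v}^2\leq1$, so $\sum\norm{e_{ij}}^2\leq\delta(1-D)$. After applying (L3), the successful branches are
\[
\sqrt2\,x_{ij\omega}\ket\Phi+B_\omega\ket{e_{ij}},\qquad x_{ij\omega}=\sqrt{\delta d_{ij}\nu_{ij}q_\omega}.
\]
Because $\operatorname{dist}(\Phi,\mcc)\geq1/\sqrt2$, such a branch is at distance at least $x_{ij\omega}-\norm{B_\omega e_{ij}}$ from $\mcc$. Now $\sum x_{ij\omega}^2=\delta D$, and $D\geq49/64$. The triangle inequality in $\ell^2$ and Eq.~\eqref{eq:procrustes} give
\[
Y(\psi)\geq2\delta\big(\sqrt D-\sqrt{1-D}\big)^2=2\delta\big(1-2\sqrt{D(1-D)}\big)\geq0.3\,\delta .
\]
Since $1-D\leq\alpha$, the same expression is at least $2\delta(1-2\sqrt\alpha)\geq2\delta(1-3\delta^{1/4})$.

If $\delta>1/17$, we first apply Lemma~\ref{lem:path} with $F_*=16/17$, and obtain $Y(\psi)\geq0.3/17>\delta/60$. The other lower bound is negative in this range.

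For the upper bound, take a protocol whose successful outcomes turn $\ket\psi$ into $\ket\Phi$ with total probability $Y$. Let $y$ be its success probability on a nearest free state $\ket g$. For a successful outcome, (L4) gives $\lvert\bra gA_\omega\ad A_\omega\ket\psi\rvert\leq\norm{A_\omega g}\norm{A_\omega\psi}/\sqrt2$. Summing over all outcomes and using Cauchy--Schwarz,
\[
\sqrt F\leq\sqrt{yY/2}+\sqrt{(1-y)(1-Y)}\leq\sqrt{1-Y/2}.\qedhere
\]
\end{proof}

\section{Fermionic magic distillation}\label{sec:fermions}

Our main application is to $n$ fermionic modes, with Majorana operators $c_1,\dots,c_{2n}$ in the Jordan--Wigner representation. Matchgate unitaries are generated by the rotations $\exp(\vartheta c_ac_b)$, and the pure Gaussian states are their images of occupation basis states. On two neighbouring modes, the matchgates are (up to a phase) the gates that act by $A\in{\rm U}(2)$ on $\{\ket{00},\ket{11}\}$ and by $B\in{\rm U}(2)$ on $\{\ket{01},\ket{10}\}$, with $\det A=\det B$~\cite{JM}.

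A \emph{Gaussian protocol} is an adaptive sequence of matchgates, additions of modes in occupation basis states, occupation measurements and removals of measured modes, assisted by classical randomness. Each of its Kraus operators has definite parity, and sends Gaussian states to multiples of Gaussian states~\cite{TD,Lagrangian}.

We take $\mck$ to be the even subspace of four modes, with $\ket\bo=\ket{0000}$ and $\ket\bi=\ket{1111}$, so that $\ket\Phi$ is the magic state. One copy of it implements a SWAP gate, and matchgates together with SWAP are universal~\cite{JM,HJKSY}. A state is \emph{distillable} if Gaussian protocols on copies of it can, with nonzero probability, produce states arbitrarily close to $\ket\Phi$. As in the distillation protocols of Refs.~\cite{Bravyi,LB}, we take the noisy states to have definite parity; the role of this assumption is studied in Ref.~\cite{LB}.

\begin{thm}\label{thm:main}
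Let $\ket\psi$ be a pure state of definite parity on any number of modes, with Gaussian fidelity $F=1-\delta$.
\begin{enumerate}[(a),leftmargin=*]
\item Let $\Delta,\eta\in(0,1)$. There is a repeat-until-success Gaussian protocol, depending only on $\ket\psi$, $\Delta$ and $\eta$, with the following property. Given copies of any state $\rho$ in the parity sector of $\ket\psi$ with
\[
\bra\psi\rho\ket\psi\geq\max\{F,F_0\}+\Delta,
\]
it outputs a state of fidelity at least $1-\eta$ with $\ket\Phi$. The expected number of copies used is bounded by a universal polynomial in $1/\Delta$ and $1/\eta$. In particular, copies of $\rho$ make Gaussian protocols universal for quantum computation.
\item If $F\geq F_0$, the largest fidelity with $\ket\psi$ of an undistillable state in its parity sector is exactly $F$.
\item The yield of $\ket\psi$ satisfies Eq.~\eqref{eq:yield}. If $\delta>0$, then $\Theta(1/\delta)$ copies are necessary and sufficient to produce $\ket\Phi$ with probability at least $2/3$.
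\end{enumerate}
\end{thm}
\begin{proof}
A single Majorana operator can be applied with the help of an ancilla, so we may take $\mch$ to be the even sector. We may also take $n\geq4$, as otherwise all pure even states are Gaussian. The proof has three steps:
\begin{enumerate}[(1),leftmargin=*]
\item We construct the filters, and verify (L1) and (L2).
\item We compress the relevant pair of vectors into four modes, and verify (L3) and (L4).
\item We apply Theorem~\ref{thm:general} and purify its output.
\end{enumerate}

\medskip\noindent\textit{Step 1.}
To filter the occupation of a mode, insert an empty ancilla next to it and apply a matchgate with
\[
\ket{00}\mapsto\sqrt{w_0}\ket{00}+\sqrt{1-w_0}\ket{11},\qquad\ket{10}\mapsto\sqrt{w_1}\ket{10}+\sqrt{1-w_1}\ket{01}.
\]
Measure the ancilla, and if it is occupied apply the matchgate $X\otimes X$. The ancilla ends up empty in both cases, and the two Kraus operators are those of the filter. The occupation numbers therefore satisfy (L1).

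For $\ket g=U\ket{0\cdots0}$ with $U$ a matchgate unitary, let $N_l$ be the $l$th occupation number conjugated by $U$. Let $\mcn_g$ be the image under $U$ of the even states with at least four particles. Then (L2) is the stationarity lemma of Ref.~\cite{WL}, whose reason we recall. If $\ket{ij}$ is a two-particle basis state, then $\ket{0\cdots0}+z\ket{ij}$ is proportional to a Gaussian state for every $z\in\mbc$. The vacuum can therefore be a nearest Gaussian state to $\ket\psi$ only if $\braket{ij}{\psi}=0$.

\medskip\noindent\textit{Step 2.}
For (L3), undo $U$ and move modes $i$ and $j$ to the front by fermionic swaps. Then
\[
\ket g=\ket{00}\ket{0\cdots0},\qquad\ket v=\ket{11}\ket\beta .
\]
The vector $\ket v$ has at least four particles, so $\ket\beta$ is an even state orthogonal to the vacuum. It now suffices to apply the following lemma, proved in Appendix~\ref{app}, to the last $n-2$ modes.

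\begin{lem}\label{lem:compress}
Let $\ket{\beta_0},\ket{\beta_1}$ be orthonormal even states of $m\geq2$ modes. There is a Gaussian protocol with $2^{m-2}$ outcomes whose Kraus operators satisfy $B_\omega\ket{\beta_x}=2^{-(m-2)/2}\ket{xx}$ for $x=0,1$.
\end{lem}

For (L4), let $\mcc$ consist of the multiples of even Gaussian states. We use the standard fact, a consequence of triality, that matchgates act on $\mck$ as the whole of ${\rm SO}(8)$ in an orthonormal basis whose first two elements are $\ket\Phi$ and $i(\ket\bo-\ket\bi)/\sqrt2$ (see Ref.~\cite{OGK}). In this basis, any unit vector is, up to a phase, $\xi+i\zeta$ with $\xi,\zeta$ real and orthogonal and $\norm\xi\geq\norm\zeta$. Rotating $\xi$ and $\zeta$ onto the first two axes gives the normal form in (L4). Gaussian states form the orbit of $\ket\bo$, so they have $\norm\xi^2=\norm\zeta^2=1/2$. Their fidelity with the real unit vector $\ket\Phi$ is therefore at most $1/2$. The filterable projector is the occupation of the first mode.

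\medskip\noindent\textit{Step 3.}
Theorem~\ref{thm:general} now applies. Its part (a) turns one copy of $\rho$, with probability at least $\Delta^2/33$, into an even four-mode state whose fidelity $s$ with $\ket\Phi$ satisfies $2s-1\geq\Delta^2/33$. Such states are distillable by the theorem of Luo and Bakalov~\cite{LB}, who use a twirl followed by a two-copy protocol. We need an explicit rate, and a protocol that does not depend on $s$, so we prove the following version in Appendix~\ref{app}.

\begin{lem}\label{lem:purify}
There is a fixed Gaussian protocol which, on two copies of any even four-mode state of fidelity $s>1/2$ with $\ket\Phi$, succeeds with probability at least $1/16$. Its output is an even four-mode state whose fidelity $s'$ satisfies
\[
\frac{2s'-1}{1-s'}\geq\frac{28}{27}\cdot\frac{2s-1}{1-s}.
\]
\end{lem}

After $R=\lceil\log(33/(\Delta^2\eta))/\log(28/27)\rceil$ levels of recursion, this ratio is at least $1/\eta$, so the infidelity is at most $\eta$. The expected number of copies of $\rho$ is at most $32^R\cdot33/\Delta^2$. Taking $\eta$ inverse polynomial in the size of a circuit gives universality, which proves (a).

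For (b), part (a) shows that no undistillable state has fidelity above $F$. A nearest Gaussian state has fidelity $F$ and is undistillable, since every output obtained from it has fidelity at most $1/2$ with $\ket\Phi$.

For (c), Eq.~\eqref{eq:yield} is Theorem~\ref{thm:general}(b), and independent repetitions show that $O(1/\delta)$ copies suffice. Conversely, $\ket\psi^{\otimes k}$ has Gaussian fidelity at least $F^k$, so its yield is at most $2(1-F^k)\leq2k\delta$.
\end{proof}

Theorem~\ref{thm:main} gives the Bell sampling test an operational meaning. Let $P$ project onto the kernel of $\sum_ac_a\otimes c_a$, and write $f(\rho)=\tr[P\rho^{\otimes2}]$ and $r=1-f$ for the acceptance and rejection probabilities. We use two facts from Ref.~\cite{WL}: $P$ fixes $\ket g^{\otimes2}$ for every Gaussian $\ket g$, and every pure state satisfies $r(\psi)\geq(1-F(\psi))/8$.

\begin{cor}\label{cor:bell}
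For states of definite parity on any number of modes, the following hold.
\begin{enumerate}[(a),leftmargin=*]
\item Every pure state satisfies $r(\psi)/120\leq Y(\psi)\leq16\,r(\psi)$.
\item If $\tr\rho^2>F_0$ and $f(\rho)<(\tr\rho^2)^4$, then $\rho$ is distillable.
\item The conditions in (b) hold whenever $\rho$ has infidelity less than $\eps^2/144$ with a pure state at trace distance at least $\eps$ from all pure Gaussian states.
\end{enumerate}
\end{cor}
\begin{proof}
For Gaussian $\ket g$ we have $f(\rho)\geq\bra g\rho\ket g^2$. For pure states this gives $r\leq1-F^2\leq2(1-F)$, and (a) follows from Eq.~\eqref{eq:yield}.

For (b), let $\ket\psi$ be an eigenvector for the largest eigenvalue $\lambda\geq\tr\rho^2>F_0$ of $\rho$. Then $(\lambda F(\psi))^2\leq f(\rho)<\lambda^4$. Hence $\bra\psi\rho\ket\psi=\lambda>\max\{F(\psi),F_0\}$, and Theorem~\ref{thm:main} applies.

For (c), let $\nu$ be the infidelity and $\ket\psi$ the pure state. Then $\tr\rho^2\geq1-2\nu>F_0$, and so $1-(\tr\rho^2)^4\leq8\nu$. By Uhlmann's theorem, $\rho^{\otimes2}$ and $\psi^{\otimes2}$ have purifications at distance $\sqrt{2\nu}$. Therefore $\sqrt{r(\rho)}\geq\eps/\sqrt8-\sqrt{2\nu}>\sqrt{8\nu}$.
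\end{proof}

Both quantities in part (b) are acceptance statistics of two-copy tests. They can be estimated with a mode-independent number of copies, without any description of the state.

\section{Multipartite entanglement distillation}\label{sec:locc}

For our second example, $\mch=\mbc^{d_1}\otimes\dots\otimes\mbc^{d_n}$ is shared among $n$ parties, and the free states are the product states. Then $1-F(\psi)$ is the geometric measure of entanglement~\cite{WG}. The free protocols are local operations and classical communication (LOCC). A successful outcome names two parties and leaves each with a qubit. We take $\ket\bo=\ket{00}$ and $\ket\bi=\ket{11}$, so that $\ket\Phi$ is an EPR pair.

Allowing the pair to depend on the outcome is the \emph{random distillation} of Fortescue and Lo~\cite{FL}, which has been analysed in detail for W-type states~\cite{CCL}. This freedom is needed: in a product of many weakly entangled pairs, $1-F$ can be constant while each fixed pair of parties has a vanishing chance of success. Popescu and Rohrlich~\cite{PR} showed that any entangled pure state can be projected onto an entangled state of some two parties, without controlling the probability. For $n=2$, the yield is known to be $\min\{1,2(1-F)\}$~\cite{LP}, and any state of fidelity above $F$ violates the reduction criterion and is distillable~\cite{GMY,HH}. For general $n$ we find:

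\begin{thm}\label{thm:locc}
Let $\ket\psi$ be a pure state of any number of parties, of any finite local dimensions, with geometric measure $\delta=1-F$.
\begin{enumerate}[(a),leftmargin=*]
\item For each $\Delta>0$, a single LOCC protocol has score at least $\Delta^2/33$ on every state $\rho$ satisfying Eq.~\eqref{eq:margin}. EPR pairs between some two parties can be distilled from copies of any such state.
\item If $F\geq F_0$, then $F$ is the maximum of $\bra\psi\rho\ket\psi$ over all states $\rho$ whose partial transposes on the individual parties are all positive.
\item The optimal probability of extracting a perfect EPR pair from one copy of $\ket\psi$ satisfies Eq.~\eqref{eq:yield}.
\end{enumerate}
\end{thm}
\begin{proof}
Every local projector is filterable, so the projectors onto local basis vectors satisfy (L1). For $\ket g=\bigotimes_l\ket{g_l}$, take $N_l=\id-\ketbra{g_l}$ on party $l$, and $\mcn_g=\bigoplus_{|K|\geq2}\operatorname{ran}\Pi_K$. If $\ket g$ is nearest to $\ket\psi$, then optimality of $\ket{g_l}$ means that contracting $\ket\psi$ with all the other factors gives a multiple of $\ket{g_l}$. Thus $\Pi_{\{l\}}\ket\psi=0$, which is (L2). Condition (L4) follows from the Schmidt decomposition, with $\mcc$ the product vectors.

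For (L3), choose local bases in which $\ket g=\ket{0\cdots0}$. The parties other than $i$ and $j$ measure one after another, in such a way that the unnormalised images of $\ket g$ and $\ket v$ have equal norms in every branch. This is possible because, if the norms are equal before party $l$ measures, the difference of the two marginals on that party is traceless. It therefore has zero diagonal in the Fourier transform of its eigenbasis, and party $l$ measures in that basis.

These measurements commute with $N_i$ and $N_j$. Up to a common phase, a branch thus ends with the two vectors
\[
\sqrt q\ket{00}\qquad\text{and}\qquad\sqrt q\sum_{k\geq1}\sqrt{s_k}\ket{kk},
\]
in Schmidt bases orthogonal to $\ket0$, with $\sum_ks_k=1$. Party $i$ now applies the Kraus operators $\sqrt{s_k}\ketbra{0}{0}+\ketbra{1}{k}$ and announces $k$. Party $j$ then applies $\ketbra{0}{0}+\ketbra{1}{k}$. Any further outcomes needed to complete these instruments are failures. The two vectors become $\sqrt{qs_k}\ket{00}$ and $\sqrt{qs_k}\ket{11}$, as (L3) requires.

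Theorem~\ref{thm:general} now gives (c) and the score in (a). A positive score means that some pair of parties obtains a two-qubit state of fidelity above $1/2$ with $\ket\Phi$, and such states are distillable~\cite{BBPSSW}. For (b), LOCC preserves positivity of the partial transpose on each party, and a two-qubit state with positive partial transpose has fidelity at most $1/2$ with $\ket\Phi$. The states in (b) therefore never have a positive score, so their fidelity with $\ket\psi$ is at most $F$. A nearest product state attains this value.
\end{proof}

Part (b) says that a semidefinite program computes the spectral norm of a complex tensor exactly, whenever that norm is at least $\cos(\pi/8)$ times the Frobenius norm. This holds for all orders and dimensions.

\section{Discussion}\label{sec:discussion}

We have shown that distance from the Gaussian family, or from the product states, can be concentrated into a system of constant size at only a constant loss. Near these families the loss vanishes to leading order, and the noise threshold is exact. One consequence is that $1-F$ is, up to a constant, the smallest pure-state monotone in both theories. Indeed, if $R\geq0$ does not increase on average under free protocols, then Eq.~\eqref{eq:yield} gives $R(\psi)\geq R(\Phi)(1-F(\psi))/60$.

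Several questions remain. First, we do not know the smallest value that can replace $F_0$. When $F<F_0$ our condition is only sufficient, and for the magic state itself the true threshold is $1/2$~\cite{LB}. Second, our protocols are built from a description of $\ket\psi$. The fermionic single-copy protocol makes only $O(n)$ measurements, but we make no claim that their settings can be computed efficiently. Finally, we extract at most one magic state from each copy. It would be interesting to find out which states can supply many at once, and whether Bell sampling can recognise them.

\appendix
\section{Remaining details}\label{app}

Here we prove the two lemmas deferred from Section~\ref{sec:fermions}.

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
If $m=2$, the even subspace is two-dimensional and matchgates realise every unitary on it, so there is nothing more to do.

Let $m\geq3$. For $u\in\mathbb R^{2m}$ write $c(u)=\sum_au_ac_a$, and fix a unit vector $u$. For $w\perp u$, the operator $X_w=ic(u)c(w)$ is Hermitian and depends linearly on $w$. Requiring
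\[
\bra{\beta_x}X_w\ket{\beta_y}=0\qquad\text{for all }x,y\in\{0,1\}
\]
imposes four real linear conditions on a space of dimension $2m-1\geq5$. There is therefore a unit solution $w$. Then $X_w^2=\id$, and each projector $(\id\pm X_w)/2$ acts on the span of $\ket{\beta_0},\ket{\beta_1}$ as $2^{-1/2}$ times an isometry.

Apply a matchgate unitary that takes $X_w$ to the parity operator of the last mode, and measure that mode. If it is occupied, apply $X\otimes X$ to the last two modes. Then remove the last mode, which is now empty. For either outcome, the two vectors have become $2^{-1/2}$ times a pair of orthonormal even states of $m-1$ modes. The lemma follows by induction. Every operation used is even, so it acts trivially on any modes that precede these $m$ in the Jordan--Wigner order.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:purify}]
We first twirl each copy. In the basis of Step 2, apply a uniformly random signed permutation of determinant one to the seven basis vectors other than $\ket\Phi$. This group consists of matchgates and acts irreducibly on $\ket\Phi^\perp$. The state therefore becomes $\sigma_t/(t+7)$, where
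\[
\sigma_t=t\ketbra\Phi+\big(\id-\ketbra\Phi\big),\qquad t=\frac{7s}{1-s}>7 .
\]
(The case $s=1$, in which both ratios in the lemma are infinite, follows by continuity.)

Identify $\mck$ with the even part of the exterior algebra of $\mbc^4$, and write its vectors as $\phi=a+x+b\,\Omega$. Here $a$ is the vacuum amplitude, $x\in\Lambda^2\mbc^4$, and $\Omega=\ket{1111}$. Choose orthonormal coordinates on $\Lambda^2\mbc^4$ in which $x\wedge x'=(x\cdot x')\,\Omega$, with $x\cdot x'=\sum_{k=1}^6x_kx_k'$. For example, take $(e_{12}+e_{34})/\sqrt2$ and $i(e_{12}-e_{34})/\sqrt2$, where $e_{kl}=e_k\wedge e_l$, together with their cyclic images in the last three indices. We can write $\sigma_t=\mathbb E\ketbra\phi$ for a random vector with
\[
\mathbb E|a|^2=\mathbb E|b|^2=\frac{t+1}2,\qquad\mathbb E\,a\bar b=\frac{t-1}2,\qquad\mathbb E\,x_k\bar x_l=\delta_{kl},\qquad\mathbb E\,a\bar x_k=\mathbb E\,b\bar x_k=0 .
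\]

Now combine corresponding modes of the two copies on balanced beam splitters, and postselect the four modes of the second output on the vacuum. This is the fermionic version of the map of Ref.~\cite{BESP}. It sends $\phi\otimes\phi'$ to $\phi\wedge\phi'$, with the $k$-particle component multiplied by $2^{-k/2}$. Then filter each remaining mode with parameters $(2^{-1/2},1)$, and keep the outcome in which all four pass. The result is
\[
\frac1{\sqrt8}\Big(\sqrt2\,aa'+(ax'+a'x)+\frac{ab'+a'b+x\cdot x'}{\sqrt2}\,\Omega\Big).
\]

Take $\phi$ and $\phi'$ to be independent, and let $\sigma'$ be the second moment of the vector in brackets. Its weights on zero, two and four particles are
\[
\frac{(t+1)^2}2,\qquad6(t+1),\qquad\frac{t^2+7}2,
\]
and $\bra\bo\sigma'\ket\bi=(t+1)(t-1)/2$. With $h=(t-3)/(t+1)\in[1/2,1)$, it follows that
\[
\tr\sigma'=(t+1)(t+7-h),\qquad\tr[W\sigma']=(t+1)(t-7).
\]
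Consequently
\[
\frac{2s'-1}{1-s'}=\frac{2\tr[W\sigma']}{\tr\sigma'-\tr[W\sigma']}=\frac{2(t-7)}{14-h}\geq\frac{28}{27}\cdot\frac{t-7}7=\frac{28}{27}\cdot\frac{2s-1}{1-s}.
\]
Finally, the success probability is
\[
\frac{\tr\sigma'}{8(t+7)^2}\geq\frac18\cdot\frac{t+1}{t+7}\cdot\frac{t+6}{t+7}\geq\frac18\cdot\frac8{14}\cdot\frac{13}{14}>\frac1{16}.\qedhere
\]
\end{proof}

\end{document}
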